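\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}

\title{A Short Regret Proof for Differentially Private\\
Federated Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Federated Bayesian optimization} lets several agents help each other to
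optimize black-box functions, and the DP-FTS-DE algorithm of Dai, Low and Jaillet
does so under user-level differential privacy. Its regret bound was proved by
carrying the errors due to random features, subsampling, clipping and added noise
through a saturated-set analysis of \emph{Thompson sampling}. We give a short,
self-contained proof. An iteration that follows the server is charged the
worst-case regret. An iteration that uses Thompson sampling is compared, through
one chain of five inequalities, with the optimistic iteration so far whose query
had the smallest posterior variance. The regret never appears inside an
expectation. The resulting bound implies the original one, has explicit constants,
and holds for every schedule of server use and for arbitrary server messages.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Bayesian optimization} (BO) searches for the maximum of an unknown function
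using a small number of noisy evaluations. In \emph{federated BO} (FBO), several
agents run such searches and exchange summaries of what they have learned. Dai, Low
and Jaillet proposed \emph{federated Thompson sampling} (FTS) for this
setting~\cite{fts}, and later \emph{differentially private FTS with distributed
exploration} (DP-FTS-DE)~\cite{source}. In iteration $t$ of the latter, an agent
runs \emph{Thompson sampling} (TS) on its own data with probability $p_t$, and
otherwise follows a privatized message from a central server. The main theorem
of~\cite{source} is a high-probability bound on the agent's cumulative regret.

The proof in~\cite{source} has two layers. The first compares the server's message
with the agent's own posterior sample, and estimates six error terms arising from
this comparison. The second, taken from~\cite{fts}, is an analysis of TS. It
introduces a set of saturated inputs, shows that this set is avoided with constant
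probability, bounds the conditional expectation of each regret, and returns to the
realized regret by the Azuma--Hoeffding inequality.

The first layer can be discarded, because its estimates are larger than the regret
that a single query can incur. The real task is therefore to analyze TS when it is
interrupted by arbitrary queries. Our argument rests on the fact that
\emph{an input that has been estimated well stays estimated well}. When a sampled
function overestimates the optimum, the input it selects is nearly optimal, up to
the posterior uncertainty at that input. This uncertainty never increases, whoever
chooses the later queries. Hence every later sampled function is high at that
input, and is at least as high at its own maximizer. One such iteration with a
small uncertainty thus controls all later TS iterations, and the pigeonhole
principle supplies it.

In this paper, we isolate the few properties of DP-FTS-DE that matter for its regret
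(Sec.~\ref{sec:alg}), and state an explicit bound that contains the theorem
of~\cite{source} (Sec.~\ref{sec:theory}). We then compare the argument with earlier
analyses of TS (Sec.~\ref{sec:related}). The closest is that of Agrawal, Avadhanula,
Goyal and Zeevi~\cite{mnl}, who reused the action of a past optimistic round in an
assortment problem. The complete proof (App.~\ref{app:proof}) includes the standard
facts about Gaussian processes that it needs. Apart from elementary linear algebra
and Gaussian calculations, it quotes only the inequalities of Markov and Ville.

\section{Background}
\label{sec:background}

\textbf{Bayesian Optimization (BO).}\quad
As in~\cite{source}, the domain $\X\subset\mathbb{R}^D$ is finite, and $k$ is a
nonzero positive semidefinite kernel with $k(\x,\x)\le1$. The objective function $f$
satisfies $\|f\|_k\le B$ in the \emph{reproducing kernel Hilbert space} (RKHS) of
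$k$, so $|f(\x)|\le B$ for all $\x$. In iteration
$t\in[T]\triangleq\{1,\dots,T\}$, a query $\x_t$ returns $y_t=f(\x_t)+\sigma\xi_t$,
where $\xi_t$ is standard normal. Fix a maximizer $\x^*$ of $f$. The instantaneous
and cumulative regrets are
\[
r_t\triangleq f(\x^*)-f(\x_t)\le 2B,\qquad R_T\triangleq\sum_{t=1}^T r_t .
\]
The \emph{Gaussian process} (GP) posterior after $t$ observations has mean and
covariance
\begin{equation}
\mu_t(\x)\triangleq\mathbf{k}_t(\x)^\top(\bK_t+\lambda\bI)^{-1}\mathbf{y}_t,\qquad
\sigma_t^2(\x,\x')\triangleq
k(\x,\x')-\mathbf{k}_t(\x)^\top(\bK_t+\lambda\bI)^{-1}\mathbf{k}_t(\x'),
\label{eq:posterior}
\end{equation}
where $\mathbf{k}_t(\x)\triangleq(k(\x,\x_s))_{s\in[t]}$,
$\mathbf{y}_t\triangleq(y_s)_{s\in[t]}$ and
$\bK_t\triangleq(k(\x_s,\x_{s'}))_{s,s'\in[t]}$. We write
$\sigma_t^2(\x)\triangleq\sigma_t^2(\x,\x)$. For $\delta\in(0,1)$, the maximum
information gain~\cite{cg,srinivas} and the sampling scale used in~\cite{source} are
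\[
\gamma_t\triangleq\max_{\x_1,\dots,\x_t\in\X}\tfrac12\log\det(\bI+\lambda^{-1}\bK_t),
\qquad
\beta_t\triangleq B+\sigma\sqrt{2\big(\gamma_{t-1}+1+\log(4/\delta)\big)},
\]
with $\gamma_0=0$. Both are nondecreasing in $t$.

\medskip\noindent
\textbf{Federated Bayesian Optimization (FBO).}\quad
There are $N$ agents $\mathcal{A}_1,\dots,\mathcal{A}_N$ with objective functions
$f^1,\dots,f^N$. We study $\mathcal{A}_1$ and omit its superscript, so that $f=f^1$
and $R_T=R_T^1$. The distance from $\mathcal{A}_1$ to $\mathcal{A}_n$ is
$d_n\triangleq\max_{\x\in\X}|f^1(\x)-f^n(\x)|$.

\section{The DP-FTS-DE Algorithm}
\label{sec:alg}

We recall the algorithm of~\cite{source}. We do not change it, so its privacy
guarantee is unaffected.

\medskip\noindent
\textbf{Central Server.}\quad
The agents share $M$ random features $\boldsymbol{\phi}$ whose inner products
approximate $k$ to within $\varepsilon$. After iteration $t$, agent $\mathcal{A}_n$
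sends the coefficients $\bom_{n,t}\in\mathbb{R}^M$ of an approximate posterior
sample. The server keeps each vector with probability $q$ and clips it to norm at
most $S/\sqrt P$. The domain is divided into $P$ sub-regions, and sub-region $i$ has
weights $\varphi^{(i)}_n\ge0$ that sum to one over $n$. Let $\varphi_{\max}$ be the
largest of all these weights. For each $i$, the server divides the weighted sum of
the clipped vectors by $q$, adds Gaussian noise of standard deviation
$z\varphi_{\max}S/q$ to every coordinate, and broadcasts the result $\bom^{(i)}_t$.

\medskip\noindent
\textbf{Agent.}\quad
In iteration $t$, the agent tosses a coin and draws
$f_t\sim\mathcal{GP}\big(\mu_{t-1}(\cdot),\beta_t^2\sigma_{t-1}^2(\cdot,\cdot)\big)$.
With probability $p_t$, the iteration is \emph{local}, and $\x_t$ maximizes $f_t$.
Otherwise it is a \emph{server iteration}: $f_t$ is discarded, and $\x_t$ maximizes
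the function that equals $\boldsymbol{\phi}(\x)^\top\bom^{(i)}_{t-1}$ on sub-region
$i$.\footnote{The indexing of $f_t$ is that of the analysis in~\cite{source}, which
also leaves out the initial queries. In Theorem~\ref{thm:main}, these queries may be
included by counting them as iterations with $p_t=0$.}

\medskip\noindent
\textbf{Properties Used in the Proof.}\quad
Let $\F_t$ contain everything generated by the agents and the server up to the end
of iteration $t$. Given $\F_{t-1}$, the coin and $f_t$ are independent and have the
laws above. Given $\F_{t-1}$, the coin, $f_t$ and $\x_t$, the noise $\xi_t$ is
standard normal. In a local iteration, $\x_t$ maximizes $f_t$. We use nothing about
how $\x_t$ is chosen in a server iteration.

\section{Theoretical Analysis}
\label{sec:theory}

We first state our bound, and then the theorem of~\cite{source} as a consequence.

\begin{theorem}[Utility Guarantee for an Arbitrary Server]
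\label{thm:main}
Let $\|f\|_k\le B$, $\delta\in(0,1)$ and $\lambda\in[1,3]$, and fix any
$p_1,\dots,p_T\in[0,1]$. Put $\rho\triangleq\sqrt{2\log(8|\X|T/\delta)}$. Whatever
rule selects the queries in server iterations, with probability at least $1-\delta$,
\[
R_T\le 39(1+\rho)\beta_T\sqrt{T\gamma_T}+4B\sum_{t=1}^T(1-p_t)+24B\log\frac4\delta .
\]
\end{theorem}

Following~\cite{source}, we let $\Ot$ suppress logarithmic factors, and regard the
noise level and the kernel as fixed.

\begin{corollary}[Theorem 1 of~\cite{source}]
\label{cor:source}
Suppose that $\|f^n\|_k\le B$ for all $n\in[N]$, $\delta\in(0,1)$, $\lambda=1+2/T$,
and $p_t\in(0,1]$ is increasing with $1-p_t=\mathcal{O}(1/t^2)$. Define
\begin{align*}
\Delta_t&\triangleq\sum_{n=1}^N\big(\varepsilon Bt^2+B+\sqrt M+d_n+\sqrt{\gamma_t}\big),
&\psi_t&\triangleq(1-p_t)P\varphi_{\max}q^{-1}\big(\Delta_t+zS\sqrt M\big),\\
\mathcal{C}_t&\triangleq\big\{n\in[N]:\|\bom_{n,t}\|_2>S/\sqrt P\big\},
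&\vartheta_t&\triangleq(1-p_t)\sum_{i=1}^P\sum_{n\in\mathcal{C}_t}\varphi_n^{(i)} .
\end{align*}
With probability at least $1-\delta$, DP-FTS-DE satisfies
\[
R_T=\Ot\Big((B+1/p_1)\gamma_T\sqrt T+\sum_{t=1}^T\psi_t+B\sum_{t=1}^T\vartheta_t\Big).
\]
\end{corollary}

Theorem~\ref{thm:main} is proved in App.~\ref{app:theorem}, and
Corollary~\ref{cor:source} in App.~\ref{app:corollary}. The argument can be
summarized as follows. Write $w_t\triangleq\sigma_{t-1}(\x_t)$ and
$c\triangleq(1+\rho)\beta_T$. On a single high-probability event, every local
iteration $t$ satisfies
\[
r_t\le c\,w_t+2c\,w_s\qquad\text{for every optimistic iteration } s\le t .
\]
Here a local iteration is optimistic if its sample at $\x^*$ is at least one standard
deviation above its mean, which happens in a constant fraction of local iterations.
Since $\sum_s w_s^2\le8\gamma_T$, after a short initial period and $j$ further local
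iterations, some optimistic $s$ has $w_s^2=\mathcal{O}(\gamma_T/j)$. Summing over $j$
gives the theorem.

Theorem~\ref{thm:main} also strengthens the \textbf{no-regret guarantee}. For the
squared exponential kernel, $\gamma_T=\mathcal{O}((\log T)^{D+1})$~\cite{srinivas}.
Our bound is then sub-linear whenever $p_t\to1$, and is $\Ot(\sqrt T)$ whenever
$1-p_t=\mathcal{O}(1/\sqrt t)$. This covers the schedules $1-p_t=1/t$ and
$1-p_t=1/\sqrt t$ used in the experiments of~\cite{source}. In contrast,
$\psi_t\ge(1-p_t)\varepsilon Bt^2$, so the bound in Corollary~\ref{cor:source} is at
least linear in $T$ if $1-p_t=\Theta(1/t^2)$ and $\varepsilon B>0$ is fixed.

Regarding the \textbf{privacy-utility trade-off}, the bound in
Theorem~\ref{thm:main} does not involve $z$, $q$, $S$, $M$, $P$ or the $d_n$. A
worst-case guarantee therefore need not deteriorate as privacy is strengthened. This
is consistent with the trade-off observed empirically in~\cite{source}: both bounds
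limit how much the server can hurt an agent, and neither measures how much it helps.

\section{Related Works}
\label{sec:related}

Frequentist analyses of linear and kernelized TS mostly follow one of two routes.
The saturated-set route of Agrawal and Goyal~\cite{ag} was brought to GPs by
Chowdhury and Gopalan~\cite{cg}. It underlies~\cite{fts,source} and the recent work
of~\cite{roy}. The route of Abeille and Lazaric~\cite{al} compares the current sample
with an independent sample conditioned to be optimistic. It was generalized
in~\cite{janz}, and its most concise form known to us is due to Lee and
Oh~\cite{leeoh}, who replace the conditioning by Markov's inequality.

One could shorten the proof in~\cite{source} by charging $2B$ to every server
iteration and adapting either route to the local iterations. Both routes, however,
first bound the regret in terms of $\mathbb{E}[w_t\mid\F_{t-1}]$. They must carry the
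concentration events through this conditional expectation, and then use martingale
concentration to return to the realized $w_t$. Our proof has none of these steps.
Optimism enters only through a count of successes, the good events are intersected
once, and the regret is then bounded deterministically. The works
of~\cite{gopalan,kitamura} also avoid the usual treatment of non-optimistic
iterations, but they change the sampling algorithm, so their results do not apply to
DP-FTS-DE.

The closest idea to ours appears in the analysis of TS for the multinomial logit
bandit~\cite{mnl} (see also~\cite{fatigue}). There, a round is compared with the
\emph{most recent} optimistic round, and the expected regret is bounded through
moments of the gaps between optimistic rounds. We instead compare with the optimistic
iteration of \emph{smallest variance}. Only the number of optimistic iterations then
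matters, so no gaps need to be studied and a high-probability bound follows directly.
Finding a past iteration of small posterior variance by counting is familiar from
Bull's analysis of expected improvement~\cite{bull}.

We claim no novelty for the remaining ingredients. Charging an untrusted query its
worst-case regret is a natural step, and a randomized switch between a GP method and
untrusted suggestions is also analyzed in~\cite{llinbo}. The facts in
Lemma~\ref{lem:gp} are standard, and the high-probability analyses along both routes
rely on them too. We reproduce the variance-sum argument of~\cite{srinivas} and the
method-of-mixtures argument of~\cite{aps,pena}, whose kernel version is given
in~\cite{cg}.

\section{Conclusion and Future Works}
\label{sec:conclusion}

The regret bound of DP-FTS-DE follows from standard GP facts, three elementary tail
bounds and one deterministic comparison between two iterations. A limitation of the
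comparison is that a past query must remain available and keep its value. Unlike the
two routes discussed in Sec.~\ref{sec:related}, it therefore does not directly handle
domains that change over time. Our bound also shows no gain from collaboration.
Proving such a gain for similar agents, and determining how privacy noise reduces it,
is a natural next step.

\appendix

\section{Proof of Theoretical Results}
\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

Throughout, $w_t\triangleq\sigma_{t-1}(\x_t)$, $c\triangleq(1+\rho)\beta_T$ and
$\ell\triangleq\log(4/\delta)>1$. We use Ville's inequality~\cite{ville} in the
following form: a nonnegative supermartingale that starts at $1$ ever exceeds
$e^{\ell}$ with probability at most $e^{-\ell}=\delta/4$.

\subsubsection{Definitions and Supporting Lemmas}

The first lemma collects the standard GP facts~\cite{aps,cg,srinivas}. It holds for
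any rule of selecting queries.

\begin{lemma}
\label{lem:gp}
For every $\x\in\X$, $\sigma_t(\x)$ is nonincreasing in $t$, and
$\sum_{t=1}^Tw_t^2\le8\gamma_T$. Moreover, with probability at least $1-\delta/4$,
\begin{equation}
|f(\x)-\mu_{t-1}(\x)|\le\beta_t\sigma_{t-1}(\x)
\qquad\text{for all }\x\in\X,\ t\in[T].
\label{eq:E1}
\end{equation}
\end{lemma}

\begin{proof}
Fix an orthonormal basis of the finite-dimensional span of
$\{k(\cdot,\x):\x\in\X\}$ in the RKHS. Let $\bu(\x)$ and $\bth$ be the coordinates of
$k(\cdot,\x)$ and of the projection of $f$. Then $k(\x,\x')=\bu(\x)^\top\bu(\x')$,
$f(\x)=\bu(\x)^\top\bth$ and $\|\bth\|_2\le B$. Let $\bU_t$ have the rows
$\bu(\x_s)^\top$, $s\in[t]$, so that $\bK_t=\bU_t\bU_t^\top$, and put
\[
\bV_t\triangleq\bI+\lambda^{-1}\bU_t^\top\bU_t,\qquad
\bb_t\triangleq\lambda^{-1/2}\sum_{s=1}^t\xi_s\bu(\x_s).
\]
Substituting $\bU_t^\top(\bK_t+\lambda\bI)^{-1}=\lambda^{-1}\bV_t^{-1}\bU_t^\top$
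into~\eqref{eq:posterior} gives
\begin{equation}
\sigma_t^2(\x)=\bu(\x)^\top\bV_t^{-1}\bu(\x),\qquad
\mu_t(\x)-f(\x)=\bu(\x)^\top\bV_t^{-1}\big(\sigma\lambda^{-1/2}\bb_t-\bth\big).
\label{eq:features}
\end{equation}
Also, $\log\det\bV_t=\log\det(\bI+\lambda^{-1}\bK_t)\le2\gamma_t$.

Since $\bV_t=\bV_{t-1}+\lambda^{-1}\bu(\x_t)\bu(\x_t)^\top$, we have
$\sigma_t(\x)\le\sigma_{t-1}(\x)\le1$ and $\det\bV_t=(1+w_t^2/\lambda)\det\bV_{t-1}$.
Summing $w_t^2/4\le w_t^2/(\lambda+w_t^2)\le\log(1+w_t^2/\lambda)$ over $t$ yields
$\sum_tw_t^2\le4\log\det\bV_T\le8\gamma_T$.

For a fixed vector $\bh$, put $a_s\triangleq\lambda^{-1/2}\bh^\top\bu(\x_s)$. Then
\[
\exp\big(\bh^\top\bb_t-\tfrac12\bh^\top(\bV_t-\bI)\bh\big)
=\prod_{s=1}^t\exp\big(a_s\xi_s-\tfrac12a_s^2\big)
\]
is a nonnegative martingale that starts at $1$. So is its average over
$\bh\sim\mathcal{N}(\mathbf{0},\bI)$, which by completing the square equals
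$(\det\bV_t)^{-1/2}\exp(\tfrac12\bb_t^\top\bV_t^{-1}\bb_t)$. By Ville's inequality,
with probability at least $1-\delta/4$ we have
$\bb_t^\top\bV_t^{-1}\bb_t\le2(\gamma_t+\ell)$ for all $t$. On this event, apply the
Cauchy--Schwarz inequality to~\eqref{eq:features}. As $\lambda\ge1$ and
$\bV_t\succeq\bI$,
\[
|\mu_t(\x)-f(\x)|\le\sigma_t(\x)\big(\sigma\sqrt{2(\gamma_t+\ell)}+B\big)
\le\beta_{t+1}\sigma_t(\x).\qedhere
\]
\end{proof}

The second lemma concerns the agent's own randomization.

\begin{definition}
\label{def:optimistic}
Iteration $t$ is \emph{optimistic} if it is local and
$f_t(\x^*)\ge\mu_{t-1}(\x^*)+\beta_t\sigma_{t-1}(\x^*)$. Let $L_t$ and $G_t$ be the
numbers of local and of optimistic iterations in $[t]$, respectively.
\end{definition}

\begin{lemma}
\label{lem:tails}
Each of the following holds with probability at least $1-\delta/4$:
\begin{align}
|f_t(\x)-\mu_{t-1}(\x)|&\le\rho\beta_t\sigma_{t-1}(\x)
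&&\text{for all }\x\in\X,\ t\in[T],\label{eq:E2}\\
G_t&\ge L_t/10-\ell&&\text{for all }t\in[T],\label{eq:E3}\\
T-L_T&\le\textstyle2\sum_{t=1}^T(1-p_t)+\ell.\label{eq:E4}
\end{align}
\end{lemma}

\begin{proof}
Given $\F_{t-1}$, the variable $f_t(\x)-\mu_{t-1}(\x)$ is a centered Gaussian with
standard deviation $\beta_t\sigma_{t-1}(\x)$. By a union bound, \eqref{eq:E2} fails
with probability at most $2|\X|Te^{-\rho^2/2}=\delta/4$.

For the same reason, given $\F_{t-1}$ and that iteration $t$ is local, it is
optimistic with probability at least $\mathbb{P}(\mathcal{N}(0,1)\ge1)>0.158$. A
local iteration therefore multiplies $\exp(L_t/10-G_t)$ by a factor with conditional
mean at most $e^{1/10}\big(1-0.158(1-e^{-1})\big)<1.106\times0.901<1$. A server
iteration leaves it unchanged. Ville's inequality gives~\eqref{eq:E3}.

Finally, the coins are independent, so
$\mathbb{E}[e^{T-L_T}]=\prod_t\big(1+(e-1)(1-p_t)\big)\le\exp\big(2\sum_t(1-p_t)\big)$.
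Markov's inequality gives~\eqref{eq:E4}.
\end{proof}

\subsubsection{Main Proof}

With probability at least $1-\delta$, all of~\eqref{eq:E1}, \eqref{eq:E2},
\eqref{eq:E3} and~\eqref{eq:E4} hold. Fix such an outcome. The rest of the proof is
deterministic. By~\eqref{eq:E1} and~\eqref{eq:E2},
\begin{equation}
|f_t(\x)-f(\x)|\le c\,\sigma_{t-1}(\x)\qquad\text{for all }\x\in\X,\ t\in[T].
\label{eq:close}
\end{equation}

Let $t$ be a local iteration and let $s\le t$ be an optimistic one. Then
\begin{equation}
f(\x^*)\stackrel{(a)}{\le}f_s(\x^*)
\stackrel{(b)}{\le}f_s(\x_s)
\stackrel{(c)}{\le}f_t(\x_s)+2cw_s
\stackrel{(d)}{\le}f_t(\x_t)+2cw_s
\stackrel{(e)}{\le}f(\x_t)+cw_t+2cw_s .
\label{eq:chain}
\end{equation}
Step $(a)$ is Definition~\ref{def:optimistic} together with~\eqref{eq:E1}. Steps
$(b)$ and $(d)$ hold because $s$ and $t$ are local. Step $(c)$ holds because,
by~\eqref{eq:close} and $\sigma_{t-1}(\x_s)\le\sigma_{s-1}(\x_s)=w_s$, both
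$f_s(\x_s)$ and $f_t(\x_s)$ lie within $cw_s$ of $f(\x_s)$. Step $(e)$
is~\eqref{eq:close}.

Put $m\triangleq\lceil10\ell\rceil\le11\ell$, and suppose that $t$ is the $(m+j)$-th
local iteration, where $j\ge1$. By~\eqref{eq:E3}, there are at least $j/10>0$
optimistic iterations $s\le t$. Their values of $w_s^2$ sum to at most $8\gamma_T$ by
Lemma~\ref{lem:gp}, so one of them has $w_s^2\le80\gamma_T/j$. Using this $s$
in~\eqref{eq:chain},
\[
r_t\le cw_t+2c\sqrt{80\gamma_T/j}.
\]
For the server iterations and the first $m$ local iterations, use $r_t\le2B$.
Altogether,
\begin{align*}
R_T&\le2B(T-L_T+m)+c\sum_{t=1}^Tw_t+2c\sum_{j=1}^T\sqrt{80\gamma_T/j}\\
&\le4B\sum_{t=1}^T(1-p_t)+24B\ell+\big(\sqrt8+4\sqrt{80}\big)\,c\sqrt{T\gamma_T}.
\end{align*}
The second line uses~\eqref{eq:E4}, the Cauchy--Schwarz bound
$\sum_tw_t\le\sqrt{8T\gamma_T}$, and $\sum_{j\le T}j^{-1/2}\le2\sqrt T$. Since
$\sqrt8+4\sqrt{80}<39$, Theorem~\ref{thm:main} follows.\qed

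\subsection{Proof of Corollary~\ref{cor:source}}
\label{app:corollary}

Theorem~\ref{thm:main} applies because $\lambda=1+2/T\in[1,3]$. We have
$\gamma_T\ge\gamma_1\ge\frac12\log(1+\max_{\x}k(\x,\x)/3)$, which is a positive
constant. Hence $\beta_T=\Ot((B+1)\sqrt{\gamma_T})$, and the first and third terms of
Theorem~\ref{thm:main} are $\Ot((B+1)\gamma_T\sqrt T)$. For the second term, the
bounds $P/q\ge1$, $\varphi_{\max}\ge1/N$ and $\Delta_t\ge NB$ give
$B(1-p_t)\le\psi_t$. Since $1\le1/p_1$ and $\vartheta_t\ge0$, the corollary
follows.\qed

\medskip
No logarithmic factor in $T$ or $1/\delta$ is lost in this deduction. For fixed $\X$,
$T\ge2$ and $\delta\le1/2$, we have
$(1+\rho)^2=\mathcal{O}(\log T\cdot\log(1/\delta))$ and
$\beta_T=\mathcal{O}\big((B+1)\sqrt{\gamma_T+\log(1/\delta)}\big)$. The first and
third terms of Theorem~\ref{thm:main} are therefore
\[
\mathcal{O}\Big((B+1)\sqrt{T\gamma_T\,\log T\,\log(1/\delta)\,
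\big(\gamma_T+\log(1/\delta)\big)}\Big).
\]
This is the leading term displayed at the end of the proof in~\cite{source}, with $1$
in place of $1/p_1$.

\end{document}
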